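# On the decay of the smallest singular value after three erasures, and almost collinear triples in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $d\ge4$ we construct $n$ points in the unit ball of $\mathbb R^d$, each at distance at least $c_d\,n^{-1/(d+1-2\log_2 d)}$ from every line through two others. The pigeonhole principle gives the upper bound $C_d\,n^{-1/(d-1)}$, while earlier constructions reach the exponent $2/(d-1)$. Thus the pigeonhole exponent is asymptotically correct as $d\to\infty$. By duality, for fixed large $k$, the best $n+k$ by $n$ real matrices with rows of length at most one have smallest singular value $n^{-1/2-1/k+O(k^{-2}\log k)}$ after the worst deletion of three rows. The method gives nothing new for $d=2,3$. In particular, it does not decide the planar conjecture of Liu and Wang.

*Keywords:* singular values; erasures; duality; Motzkin–Schmidt problem; tube occupancy.

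## 1. Introduction

Let $A$ be a real matrix of size $n+k$ by $n$ whose rows have length at most one, and let $A_S$ consist of the rows indexed by $S$. For $j\le k$, put

$$\tau_j(n,k)=\sup_A\ \min_{|S|=n+k-j}\sigma_n(A_S).$$

This number measures how stably a signal can be recovered after the worst loss of $j$ measurements [7, 9]. Square submatrices also govern the stability of real phase retrieval [1].

Liu and Wang [11] studied $j=k\le2$ and connected the case $j=k=3$ with a problem about points in the plane. For general $k$, three erasures lead to the same problem in dimension $d=k-1$. It asks for the order of

$$\Delta_d(n)=\sup\ \min_{i,j,l\ \text{distinct}}\operatorname{dist}\bigl(P_i,\ \text{line }P_jP_l\bigr),$$

where the supremum is over distinct points $P_1,\dots,P_n$ in the unit ball of $\mathbb R^d$.

For $d=2$ this is the Motzkin–Schmidt problem. Liu and Wang conjectured that $\Delta_2(n)=O(n^{-1-\varepsilon})$ for some $\varepsilon>0$. Beck [2] obtained the bound $o(1/n)$ for uniformly distributed sets, and Special has announced it for all sets (see the note added in [4]). Bhowmick and Gottwald [4] proved $\Delta_2(n)\ge n^{-3/2-o(1)}$.

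For $d\ge3$, the bounds known to us are

$$c_d\,n^{-2/(d-1)}\le\Delta_d(n)\le C_d\,n^{-1/(d-1)},\tag{1.1}$$

apart from a logarithmic gain on the left that follows from Lefmann's work on large triangles [10]. The lower bound is attained both by well-separated points on a sphere and by random points after deletions. For the probabilistic approach to tube occupancy, see Carbery [5].

Our main result removes the factor of two between the exponents in (1.1) as the dimension grows.

**Theorem 1.1.** *For $d\ge4$ and $n\ge3$,*

$$c_d\,n^{-1/(d+1-2\log_2d)}\le\Delta_d(n)\le C_d\,n^{-1/(d-1)}.$$

**Theorem 1.2.** *For $k\ge5$ and $n\ge1$,*

$$c_k\,n^{-\frac12-\frac1{k-2\log_2k}}\le\tau_3(n,k)\le C_k\,n^{-\frac12-\frac1{k-2}}.$$

*The lower bound is attained by matrices with orthonormal columns.*

Beyond the factor $n^{-1/2}$, two erasures always cost at least $n^{-1/(k-1)}$, and four always cost at least $n^{-2/k}$ (Lemma 2.2). So, to first order in $1/k$, a third erasure can be made free, while a fourth cannot.

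Theorem 1.1 is a statement about tubes. By a *tube* we mean the set of points within distance $1$ of a line. Let $M_d(L,m)$ be the largest size of a subset of $[0,L]^d$ with at most $m$ points in every tube. Covering the cube by parallel tubes gives $M_d(L,m)=O(L^{d-1})$, and the deletion method gives sets of size about $L^{(d-1)(1-1/m)}$. For fixed $m$, the gap between these exponents is linear in $d$. We reduce it to an iterated logarithm. Set $\ell_0=d$ and $\ell_i=\max(2,\log_2\ell_{i-1})$.

**Theorem 1.3.** *For $d\ge4$, $s\ge1$ and $L\ge1$,*

$$M_d(L,2)\ge c_d\,L^{d+1-2\log_2d},\qquad M_d(L,2^s)\ge c_{d,s}\,L^{d-2\ell_s-9}.$$

A simpler construction has constants that do not depend on the dimension. It improves (1.1) by a power of $n$ for every $d\ge4$.

**Theorem 1.4.** *For integers $1\le J\le d-1$ and $n\ge3$,*

$$\Delta_d(n)\ge 8^{-J-1}n^{-1/e_J},\qquad e_J=\frac{Jd}{J+1}-\frac J2 .$$

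*Consequently $\Delta_d(n)=n^{-(1+o(1))/d}$ whenever $d\to\infty$ and $n^{1/d}\to\infty$.*

The use of spheres to exclude collinear triples goes back to Behrend [3]. Thin shells were used by Elkin [6], and randomly translated shells by Green and Wolf [8]. Bhowmick and Gottwald [4] use curvature at many scales in the plane, by an arithmetic construction, and keep the directions of chords at different scales apart.

A single sphere is too flat to separate nearby triples, so we need spheres of many radii. Requiring each point to lie on one sphere of each radius loses about $\sqrt{2d}$ dimensions, as in Theorem 1.4. The main observation is that a sphere can be replaced by a packet of many concentric spheres. The two nearest points of a triple must lie on the same sphere, but the third need only lie in the same packet. This reduces the loss to $O(\log d)$.

Section 2 contains the upper bounds. Section 3 passes from point sets to matrices. Section 4 gives the constructions and proves the theorems, and Section 5 compares the exponents numerically. The letters $c$ and $C$ denote positive constants depending only on their subscripts.

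## 2. Some Lemmas on Upper Bounds

Write $N=n+k$. Given $A$ as above, choose an $N$ by $k$ matrix $V$ with orthonormal columns such that $A^TV=0$. Denote its rows by $v_1,\dots,v_N$.

**Lemma 2.1.** *Let $|I|=j\le k$, let $S$ be the complement of $I$, and suppose that $\beta=\sigma_j(V_I)<1$. Then*

$$\sigma_n(A_S)\le\frac{\sqrt j\,\beta}{\sqrt{1-\beta^2}}.$$

*Proof.* There is a subspace of $\mathbb R^k$ of dimension $k-j+1$ on which $\|V_Ix\|\le\beta\|x\|$. For $x$ in this subspace,

$$\|V_Sx\|\ge\sqrt{1-\beta^2}\,\|x\|,\qquad \|A_S^TV_Sx\|=\|A_I^TV_Ix\|\le\sqrt j\,\beta\|x\|.$$

The vectors $V_Sx$ form a subspace of $\mathbb R^S$ of dimension $|S|-n+1$. The claim follows from the min–max principle applied to $A_S^T$. ∎

**Lemma 2.2.** *For $k\ge4$,*

$$\tau_2(n,k)\le C_kn^{-\frac12-\frac1{k-1}},\qquad \tau_3(n,k)\le C_kn^{-\frac12-\frac1{k-2}},\qquad \tau_4(n,k)\le C_kn^{-\frac12-\frac2k}.$$

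*Proof.* We may assume that $n$ is large. Since $\sum\|v_i\|^2=k$, at least $N/2$ rows have length at most $\mu=\sqrt{2k/N}$, and we use only these rows. By Lemma 2.1, it suffices to find a short linear combination of at most $j$ of them with one coefficient equal to $1$.

For $j=2$, either a row vanishes or two rows form an angle at most $C_kN^{-1/(k-1)}$. This gives a combination of length at most $C_k\mu N^{-1/(k-1)}$.

For $j=3$, fix a row, which we may assume is nonzero. Project the others onto its orthogonal complement and apply the same argument in $\mathbb R^{k-1}$.

For $j=4$, the sums of pairs of rows lie in a ball of radius $2\mu$. There are at least $cN^2$ pairs, so two different pairs have sums within $C_k\mu N^{-2/k}$ of each other. Subtract these sums. ∎

**Lemma 2.3.** *For $d\ge2$ and $n\ge3$,*

$$\Delta_d(n)\le C_d\,n^{-1/(d-1)}\qquad\text{and}\qquad \Delta_d(n)\le\frac2{n^{1/d}-1}.$$

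*Proof.* Two of the directions from $P_1$ to the other points form an angle at most $C_dn^{-1/(d-1)}$, which gives the first bound. If $r$ is the least distance between two of the points, comparison of volumes gives $n\le(1+2/r)^d$. Some point is within $r$ of a line through two others, which gives the second bound. ∎

## 3. Duality Between Point Sets and Matrices

The next lemma runs in the opposite direction to the duality lemma of [11]: it produces a matrix from a point set.

**Lemma 3.1.** *Let $k\ge3$ and $N=n+k$. Suppose that $P_1,\dots,P_N$ lie in the unit ball of $\mathbb R^{k-1}$ and that each is at distance at least $\Delta>0$ from every line through two others. Then there is an $N$ by $n$ matrix $A$ with orthonormal columns such that*

$$\sigma_n(A_S)\ge\frac{\Delta}{\sqrt{18N}}\qquad\text{whenever }|S|=N-3.$$

*Proof.* Put $w_i=(1,P_i)\in\mathbb R^k$ and fix a triple $I=\{i,j,l\}$. Let $u$ be the unit vector pointing to $P_i$ from its nearest point on the line $P_jP_l$. The vector $g=(-\langle u,P_j\rangle,u)$ has length at most $\sqrt2$, is orthogonal to $w_j$ and $w_l$, and satisfies $\langle g,w_i\rangle\ge\Delta$. Taking $i$ to be the index of a coefficient of largest modulus, we obtain

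$$\Bigl\|\sum_{a\in I}y_aw_a\Bigr\|\ge\beta\|y_I\|,\qquad \beta=\Delta/\sqrt6\le1.\tag{3.1}$$

The space $\{y\in\mathbb R^N:\sum y_aw_a=0\}$ has dimension at least $n$. Take $n$ orthonormal vectors in it as the columns of $A$. The rows of $A$ then have length at most one.

Let $y=Ax$ with $\|x\|=1$, and let $S$ be the complement of $I$. By (3.1),

$$\beta\|y_I\|\le\Bigl\|\sum_{a\in S}y_aw_a\Bigr\|\le\sqrt{2N}\,\|y_S\|.$$

Hence $1=\|y\|^2\le(1+2N/\beta^2)\|y_S\|^2\le(3N/\beta^2)\|A_Sx\|^2$. ∎

## 4. Decay Rate of the Minimal Distance

We begin with the construction that uses one sphere at each scale.

*Proof of Theorem 1.4.* Let $0<\varepsilon\le1$. On the sphere $\mathbb S^m$, a cap of chordal radius $\varepsilon$ has normalized measure at most $\varepsilon^m$. Hence a maximal $\varepsilon$-separated subset has at least $\varepsilon^{-m}$ points.

Choose $u_1$ from such a subset of $\mathbb S^{d-1}$. For each choice of $u_1,\dots,u_{i-1}$, fix such a subset of the unit sphere in their orthogonal complement, and choose $u_i$ from it. This produces at least $\varepsilon^{-D}$ orthonormal sequences $(u_1,\dots,u_J)$, where

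$$D=\sum_{i=1}^J(d-i)=(J+1)e_J.$$

To each sequence we assign the point

$$P=\sum_{i=1}^JR_iu_i,\qquad R_i=\tfrac12(\varepsilon/8)^{i-1},$$

which lies in the unit ball. If two sequences first differ at index $a$, the distance between their points is at least

$$\varepsilon R_a-2\sum_{i>a}R_i\ge\varepsilon R_a/2.$$

Take three different sequences, and let $a$ be the first index at which they do not all agree. By orthogonality, their points lie on the sphere with center $\sum_{i<a}R_iu_i$ and radius $(\sum_{i\ge a}R_i^2)^{1/2}\le2R_a$. They therefore form a triangle of circumradius at most $2R_a$.

At least two sides of this triangle have length at least $\varepsilon R_a/2$, and all three have length at least $\varepsilon R_J/2$. An altitude equals the product of the two adjacent sides divided by twice the circumradius. So every altitude is at least

$$\varepsilon^2R_J/16\ge(\varepsilon/8)^{J+1}.$$

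Taking $\varepsilon=n^{-1/D}$ proves the inequality. For the last assertion, let $J\to\infty$ with $J=o(d)$ and $J=o(d^{-1}\log n)$, and use the second bound of Lemma 2.3. ∎

We now replace spheres by packets of spheres. Fix $K=40$ and a real number $b>1$. For an integer $h\ge2$, let $t=t(h)$ be the largest power of two dividing $h$, and put

$$\rho=Kb^h,\qquad W=\max(1,b^{h-2t}),\qquad \lambda=2Kb^{2t}.$$

These are the radius of a packet, its total thickness, and the spacing of its spheres. Define

$$E=[0,W]\cap\bigl(\lambda\mathbb Z+[0,1]\bigr),$$

$$\Sigma_h=\{x\in\mathbb R^d:\ \|x-z\|-\rho\in E\ \text{ for some }z\in6\rho\,\mathbb Z^d\}.$$

Since $W+1\le\rho$, each packet lies within $2\rho$ of its center. Different packets are therefore at least $2\rho$ apart.

**Lemma 4.1.** *The periodic set $\Sigma_h$ has density at least $c_d\,b^{-\min(h,4t(h))}$.*

*Proof.* The measure of $E$ is at least $\max(1,W/\lambda)\ge\max(1,b^{h-4t})/(2K)$. A packet has volume at least $c_d\rho^{d-1}|E|$, and a period has volume $(6\rho)^d$. ∎

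Given three points in a tube, project them orthogonally onto its axis. We call the smaller of the two distances between consecutive projections the *gap* $r$. We call the distance between the extreme projections the *span* $R$.

**Lemma 4.2.** *Let $1\le u\le t(h)$. No translate of $\Sigma_h$ contains three points of a tube whose gap and span satisfy*

$$Kb^u\le r\le Kb^{2u},\qquad Kb^{h-u}\le R\le Kb^h.\tag{4.1}$$

*Proof.* Suppose that $x_1,x_2,x_3$ are such points. Parametrize the axis by arc length as $\gamma(\theta)$. Choose the labels and the orientation so that the projections have parameters $\theta_1<\theta_2<\theta_3$ with

$$\theta_2-\theta_1=r,\qquad \theta_3-\theta_2\ge R/2.$$

The mutual distances of the three points are at most $R+2<2\rho$, so they belong to one packet. Let $z$ be its center and put $\rho_i=\|x_i-z\|$. Then $|\rho_3-\rho_2|\le W$. Moreover,

$$|\rho_2-\rho_1|\le r+2\le Kb^{2t}+2<\lambda-1.$$

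Different intervals of $E$ are at least $\lambda-1$ apart, so in fact $|\rho_2-\rho_1|\le1$.

The function $f(\theta)=\|\gamma(\theta)-z\|^2$ is a monic quadratic polynomial. Each $\sqrt{f(\theta_i)}$ is within $1$ of $\rho_i$ and is at most $2\rho$. It follows that

$$|f(\theta_2)-f(\theta_1)|\le12\rho,\qquad |f(\theta_3)-f(\theta_2)|\le4\rho(W+2)\le12\rho W.$$

Since $f$ is monic,

$$R=\frac{f(\theta_3)-f(\theta_2)}{\theta_3-\theta_2}-\frac{f(\theta_2)-f(\theta_1)}{\theta_2-\theta_1}\le\frac{24\rho W}{R}+\frac{12\rho}{r}.\tag{4.2}$$

By (4.1), we have $\rho/r\le b^{h-u}\le R/K$. We claim that also $\rho W/R\le R/K$. If $W=1$, this follows from $R\ge r$. Otherwise $W=b^{h-2t}\le b^{h-2u}$ and $\rho/R\le b^u$, so again $\rho W/R\le b^{h-u}\le R/K$.

Thus (4.2) gives $R\le36R/40$, a contradiction. ∎

The rectangles (4.1) cover all the scales we need at a small total cost. For a power of two $T\ge2$, put

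$$\kappa(T)=\sum_{h=2}^T\min(h,4t(h)).$$

We have $\kappa(2)=2$. In the sum for $\kappa(2T)$, the even indices contribute $2\kappa(T)+2$ and the odd indices contribute $4T-5$. By induction,

$$\kappa(T)=2T\log_2T-\tfrac52T+3\le2T\log_2T.\tag{4.3}$$

**Lemma 4.3.** *Let $b>1$ and let $T\ge2$ be a power of two. There is a random closed set $G(b,T)\subset\mathbb R^d$ with the following properties.*

1. *Each point of $\mathbb R^d$ belongs to it with probability at least $c_{d,T}\,b^{-\kappa(T)}$.*
2. *Any three of its points that lie in a tube and have gap at least $Kb$ have span greater than $Kb^T$.*

*Proof.* Translate $\Sigma_2,\dots,\Sigma_T$ independently, each by a uniformly random vector in its period, and let $G(b,T)$ be the intersection. Property 1 follows from Lemma 4.1.

Suppose that three of its points lie in a tube with $r\ge Kb$ and $R\le Kb^T$. Choose $u\in\{1,2,4,\dots\}$ with $Kb^u\le r<Kb^{2u}$. Since $r<R$, we have $u<T$, and so $u$ divides $T$.

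Let $h$ be the least multiple of $u$ with $R\le Kb^h$. Then $2u\le h\le T$, $u\le t(h)$ and $R>Kb^{h-u}$. This contradicts Lemma 4.2. ∎

**Lemma 4.4.** *Let $T_1,\dots,T_s\ge2$ be powers of two, and put $a_0=1$ and $a_i=T_1\cdots T_i$. Then $M_d(L,2^s)\ge cL^{d-\eta}$ for all $L\ge1$, where*

$$\eta=\frac1{a_s}\Bigl(d+\sum_{i=1}^sa_{i-1}\kappa(T_i)\Bigr)$$

*and $c>0$ depends only on $d,T_1,\dots,T_s$.*

*Proof.* We may assume that $L$ is large. Define $b>1$ by $Kb^{a_s}=\sqrt d\,L$. Intersect $[0,L]^d$ with independent sets $G(b^{a_{i-1}},T_i)$ for $1\le i\le s$. By property 1 and Fubini's theorem, some outcome $G$ has volume at least

$$cL^d\,b^{-\sum_ia_{i-1}\kappa(T_i)}.$$

Let $X$ be a maximal $(Kb+2)$-separated subset of $G$. Balls of radius $Kb+2$ about its points cover $G$. Hence $|X|\ge c\,b^{-d}\operatorname{vol}(G)\ge c'L^{d-\eta}$.

Fix a tube. Any two points of $X$ in it have projections at least $Kb=Kb^{a_0}$ apart. We show by induction on $i=1,\dots,s$ that the projections of any $2^i+1$ points of $X$ in the tube extend over a length greater than $Kb^{a_i}$.

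Order these points along the axis and take the first, the middle and the last. Each half contains $2^{i-1}+1$ points, so this triple has gap at least $Kb^{a_{i-1}}$. By property 2 of $G(b^{a_{i-1}},T_i)$, its span exceeds $Kb^{a_i}$.

For $i=s$ this length exceeds the diameter of the cube. So the tube contains at most $2^s$ points of $X$. ∎

*Proof of Theorem 1.3.* For $s=1$ and $T_1=T$, formula (4.3) gives

$$\eta=\frac{d+3}{T}+2\log_2T-\frac52.\tag{4.4}$$

Let $T$ be the power of two in $(d/4,d/2]$, so that $T\ge2$, and put $x=d/T\in[2,4)$. The convex function $x-2\log_2x$ vanishes at $2$ and at $4$, so it is nonpositive between them. Therefore

$$\eta=2\log_2d+(x-2\log_2x)+\frac3T-\frac52\le2\log_2d-1.$$

This proves the first bound.

For the second, let $T_i$ be the power of two in $[\ell_{i-1},2\ell_{i-1})$. Then $d\le a_s$ and $\log_2T_i\le\ell_i+1$. By (4.3),

$$\eta\le1+\sum_{i=1}^s\frac{2a_i(\ell_i+1)}{a_s}.$$

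For $i<s$ we have $a_s/a_i\ge2^{s-i-1}\ell_i$ and $\ell_i\ge2$, so the $i$th term is at most $3\cdot2^{-(s-i-1)}$. These terms sum to at most $6$. The last term is $2\ell_s+2$, and hence $\eta\le2\ell_s+9$. ∎

*Proof of Theorem 1.1.* The upper bound is in Lemma 2.3. For the lower bound, take $L=C_dn^{1/(d+1-2\log_2d)}$. By Theorem 1.3, there are $n$ points in $[0,L]^d$ with no three in a tube. Each is at distance greater than $1$ from every line through two others. Dividing by $\sqrt d\,L$ places them in the unit ball. ∎

*Proof of Theorem 1.2.* The upper bound is in Lemma 2.2. For the lower bound, apply Lemma 3.1 to the $n+k$ points just constructed in dimension $d=k-1$, and note that $d+1-2\log_2d\ge k-2\log_2k>0$. ∎

## 5. Numerical Comparison of the Exponents

The table lists values of $e$ for which each construction gives $\Delta_d(n)\ge c_dn^{-1/e}$. They are evaluated from the formulas above and rounded down. By Lemma 2.3, no value can exceed the one in the last column.

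| $d$ | Bound (1.1) | Theorem 1.4 ($J$) | $d-\eta$ from (4.4) ($T$) | $d-1$ |
|---|---|---|---|---|
| 4 | 1.5 | 1.66 (2) | 1 (2) | 3 |
| 8 | 3.5 | 4.5 (3) | 3.75 (4) | 7 |
| 16 | 7.5 | 10.83 (5) | 10.12 (8) | 15 |
| 64 | 31.5 | 53.18 (10) | 54.40 (32) | 63 |
| 128 | 63.5 | 112.5 (15) | 116.45 (64) | 127 |
| 1024 | 511.5 | 979.24 (44) | 1006.49 (512) | 1023 |

We do not know whether the remaining loss of order $\log d$ is necessary. By Theorem 1.3, it falls to $O(\log\log d)$ once four points are allowed in a tube.
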